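\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\renewcommand{\L}{\mathcal{L}}

\title{A Short Proof of Exponential Convergence of RLGL\\ for Nearly Reversible Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avrachenkov, Gregoris and Litvak \cite{AGL} showed that the Red Light Green Light (RLGL) algorithm converges exponentially on nearly reversible Markov chains, provided that each update takes a large enough share of the rescaled residual. We prove their theorem, with a rate at least as good, from the Cauchy--Schwarz inequality and one expansion of a quadratic form. For the uniformly random rule and the Gauss--Southwell rule on the rescaled residual, the same argument raises the admissible irreversibility of an $n$-state chain from $1/(2n+\sqrt n)$ to $1/(2\sqrt n)$.
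\end{abstract}

\tableofcontents

\section{Introduction}

The stationary distribution of a large Markov chain, that is, the probability vector $\pi$ with $\pi P=\pi$, is usually found by iteration. Many methods keep an estimate $x_t$ and correct it using the residual $x_t(P-I)$. The RLGL algorithm of Avrachenkov, Brown and Litvak \cite{RLGL} applies this correction only on a set of coordinates chosen by a schedule. Power iteration and the Gauss--Southwell method for PageRank are special cases. In \cite{RLGL}, exponential convergence is obtained for certain schedules, including randomized ones, by studying the total variation distance between two inhomogeneous chains.

For symmetric positive definite systems, coordinate updates have a well-known analysis. One computes how much an update lowers the energy, and then bounds the energy by the squared norm of the residual; see Leventhal and Lewis \cite{LL} and Griebel and Oswald \cite{GO}. The second step is the Polyak--{\L}ojasiewicz (PL) inequality \cite{KNS}. Frommer and Szyld \cite{FS} treat nonsymmetric systems by means of weighted $\ell_1$ norms, but their systems are nonsingular, whereas $I-P$ is singular.

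Avrachenkov, Gregoris and Litvak \cite{AGL} brought the energy method to RLGL. They observed that for a reversible chain the algorithm is coordinate descent on the Dirichlet energy, and they extended exponential convergence to \emph{nearly reversible} chains. The difficulty in this extension is that the schedule looks at the residual, while the PL inequality concerns the gradient, and without reversibility the two vectors differ. Their proof, the only one we know of, first develops a theorem on perturbed coordinate descent and adapts it to the Dirichlet energy. It then compares the two vectors, and shows that a coordinate that is large in one of them is also large in the other.

None of these four steps is needed, because \emph{the residual satisfies the PL inequality itself}, with the same constant, for every irreducible chain. This is the classical coercivity estimate for a matrix with positive definite symmetric part, familiar from the Lax--Milgram lemma and from the analysis of nonsymmetric iterative solvers \cite{EES}. With this estimate, the argument for symmetric systems goes through with one extra term. The energy, the measures of irreversibility and the Cauchy--Schwarz bound on that term all come from \cite{AGL}. What we add is the use of coercivity to work with the residual throughout.

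\paragraph{Contributions.}
Below, $\mu$ is the Poincar\'e constant and $\eta_\infty$ is the irreversibility coefficient of \cite{AGL}. Both are defined in Section~\ref{sec:prelim}.
\begin{enumerate}
\item \textbf{A direct proof.}
Suppose that each update acts on one coordinate, which carries, in conditional expectation, at least a fraction $\beta$ of the squared norm of the rescaled residual. If $2\eta_\infty<\sqrt\beta$, then each update multiplies the expected energy by at most
\[
1-\mu\bigl(\beta-2\eta_\infty\sqrt\beta\bigr).
\]
This implies the main theorem of \cite{AGL}, including its rate. Self-loops are allowed, and the proof uses no result from \cite{AGL}.

\item \textbf{A wider class of chains.}
The uniformly random rule and the Gauss--Southwell rule on the rescaled residual converge exponentially whenever $\eta_\infty<1/(2\sqrt n)$. The constant $1/2$ cannot be increased if every Gauss--Southwell step is to lower the energy.
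\end{enumerate}

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} sets up the algorithm and the energy. Section~\ref{sec:rev} contains the two lemmas on which the proof rests and applies them to reversible chains. Section~\ref{sec:nearly} proves the main theorem, derives the statements of \cite{AGL} from it, and gives an example on the threshold. Results of \cite{AGL} are numbered as in the arXiv version.

\section{Preliminaries}
\label{sec:prelim}

In this section we write RLGL in rescaled coordinates and explain how the Dirichlet energy measures its error.

\subsection{Notation and conventions}

Vectors are rows, $\1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. For $B\subseteq[n]=\{1,\dots,n\}$, the matrix $I_B$ is diagonal, with ones on $B$ and zeros elsewhere. Throughout, $P$ is an irreducible transition matrix on $n\ge2$ states, $\pi$ is its stationary distribution, and $\Pi=\mathrm{diag}(\pi)$. We call $B$ \emph{independent} if $P_{ij}=0$ for all distinct $i,j\in B$. In particular, every singleton is independent, with or without a self-loop.

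\subsection{RLGL algorithm}

Starting from a fixed vector $x_0$, the algorithm chooses blocks $B_t\subseteq[n]$ and sets
\[
x_{t+1}=x_t+x_t(P-I)I_{B_t}.
\]
Put $y_t=x_t\Pi^{-1/2}$ and $N=I-\Pi^{1/2}P\Pi^{-1/2}$. Since diagonal matrices commute, the update becomes
\begin{equation}\label{eq:update}
y_{t+1}=y_t-r_tI_{B_t},\qquad r_t:=y_tN=x_t(I-P)\Pi^{-1/2}.
\end{equation}
We call $r_t$ the \emph{rescaled residual}. As in \cite[Section~4.3]{AGL}, all conditions on the schedule refer to this vector. For a random schedule, $\E_t$ denotes expectation given $B_0,\dots,B_{t-1}$. For a deterministic schedule it can be ignored.

\subsection{Dirichlet energy}

Split $N$ into its symmetric and antisymmetric parts:
\[
N=\L-A,\qquad \L=\tfrac12(N+N^\top),\qquad A=\tfrac12(N^\top-N).
\]
The chain is reversible exactly when $A=0$. The \emph{Dirichlet energy} is
\[
\En(y)=\tfrac12\,y\L y^\top=\tfrac12\,yNy^\top
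=\frac14\sum_{i,j}\pi_iP_{ij}\Bigl(\frac{y_i}{\sqrt{\pi_i}}-\frac{y_j}{\sqrt{\pi_j}}\Bigr)^2 .
\]
By the last expression and irreducibility, $\L$ is positive semi-definite and its kernel is spanned by the unit vector $\sqrt\pi$. Its least positive eigenvalue $\mu$ is the \emph{Poincar\'e constant}.

Given $y$, we always write $r=yN$, and we let $z$ be the projection of $y$ on the orthogonal complement of $\sqrt\pi$. The relations $\pi P=\pi$ and $P\1^\top=\1^\top$ give $\sqrt\pi N=\sqrt\pi N^\top=0$. Therefore
\begin{equation}\label{eq:basic}
zN=r,\qquad zA=yA,\qquad 2\En(y)=zNz^\top\ge\mu\|z\|^2 .
\end{equation}

As in \cite{AGL}, rates of convergence refer to the energy. If $q<1$ and $\E_t[\En(y_{t+1})]\le q\,\En(y_t)$ for all $t$, then $\E[\En(y_t)]\le q^t\En(y_0)$, and we say that RLGL \emph{converges exponentially with rate at least} $-\log q$. (A factor $q\le0$ forces the energy to vanish and is read as $q=0$.) For every $p\in(q,1)$ the sum $\sum_tp^{-t}\En(y_t)$ then has finite mean, so $\En(y_t)=O(p^t)$ almost surely.

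\begin{remark}
The energy controls the usual measures of error. Indeed, $x-(x\1^\top)\pi=z\Pi^{1/2}$, so Cauchy--Schwarz and \eqref{eq:basic} give
\[
\tfrac12\|x(P-I)\|_1\le\|x-(x\1^\top)\pi\|_1\le\|z\|\le\sqrt{2\En(y)/\mu}.
\]
Moreover, an update replaces some entries of $x_t$ by those of $x_tP$. Hence $x_0\ge c\pi$ with $c>0$ implies $x_t\ge c\pi$ for all $t$. For such a start, the normalized estimate $x_t/\|x_t\|_1$ lies within $c^{-1}\sqrt{2\En(y_t)/\mu}$ of $\pi$ in the $\ell_1$ norm.
\end{remark}

\subsection{Measures of irreversibility}

Let $\kappa_i$ be the Euclidean norm of the $i$-th row of $A$, which is also the norm of its $i$-th column. Following \cite{AGL}, set
\[
\kappa=\max_i\kappa_i,\qquad \eta_\infty=\frac{\kappa}{\mu},\qquad
\eta_2=\frac1\mu\Bigl(\sum_i\kappa_i^2\Bigr)^{1/2},
\]
so that $\eta_\infty\le\eta_2\le\sqrt n\,\eta_\infty$.

\begin{defn}[Nearly reversible chains, \cite{AGL}]
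The chain is \emph{nearly reversible} if $\eta_\infty<1/(2n+\sqrt n)$.
\end{defn}

\section{Energy Decrease and Reversible Chains}
\label{sec:rev}

We need to know that the residual is large when the energy is large, and how much energy one update removes. Neither estimate requires reversibility.

\subsection{Two estimates for arbitrary chains}

\begin{lemma}\label{lem:PL}
For every $y\in\R^n$, we have $\mu\|z\|\le\|r\|$ and $2\mu\,\En(y)\le\|r\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic} and Cauchy--Schwarz,
\[
\mu\|z\|^2\le2\En(y)=rz^\top\le\|r\|\,\|z\|.
\]
The outer terms give the first claim. Inserting it in the last term gives the second.
\end{proof}

\begin{lemma}\label{lem:step}
Let $y\in\R^n$, let $B$ be independent, and put $u=rI_B$. Then
\[
2\En(y)-2\En(y-u)\ge\|u\|^2+2\,yAu^\top .
\]
\end{lemma}

\begin{proof}
The left side equals $2\,y\L u^\top-uNu^\top$. Here $y\L=r+yA$ and $ru^\top=\|u\|^2$, while independence gives $uNu^\top=\sum_{i\in B}(1-P_{ii})u_i^2\le\|u\|^2$.
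\end{proof}

\subsection{RLGL on reversible chains}

When $A=0$, the two lemmas already give the rate of \cite[Theorem~4]{AGL}.

\begin{theo}\label{thm:rev}
Let $P$ be reversible, let every $B_t$ be independent, and let $\beta\in(0,1]$. Then the energy never increases, and an update with $\|r_tI_{B_t}\|^2\ge\beta\|r_t\|^2$ satisfies
\[
\En(y_{t+1})\le(1-\beta\mu)\,\En(y_t).
\]
If such updates have lower density $\rho>0$, then $\liminf_{t\to\infty}-\frac1t\log\En(y_t)\ge-\rho\log(1-\beta\mu)$.
\end{theo}

\begin{proof}
By Lemma~\ref{lem:step}, every update lowers $\En$ by at least $\frac12\|r_tI_{B_t}\|^2$. For the updates in the statement, this is at least $\beta\mu\,\En(y_t)$ by Lemma~\ref{lem:PL}. Multiplying the factors up to time $t$ gives the last claim.
\end{proof}

\section{Nearly Reversible Chains}
\label{sec:nearly}

For an irreversible chain we must also account for the term $2\,yAu^\top$ in Lemma~\ref{lem:step}. The first inequality of Lemma~\ref{lem:PL} bounds it in terms of the residual.

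\subsection{The main theorem}

\begin{theo}\label{thm:main}
Let $P$ be irreducible and let $\beta\in(0,1]$ satisfy $2\eta_\infty<\sqrt\beta$. Suppose that RLGL updates single coordinates, $B_t=\{i_t\}$, and that
\begin{equation}\label{eq:good}
\E_t\bigl[r_{t,i_t}^2\bigr]\ge\beta\|r_t\|^2\qquad\text{for all }t.
\end{equation}
Then
\[
\E_t[\En(y_{t+1})]\le\Bigl(1-\mu\bigl(\beta-2\eta_\infty\sqrt\beta\bigr)\Bigr)\En(y_t)\qquad\text{for all }t.
\]
In particular, RLGL converges exponentially.
\end{theo}

\begin{proof}
Write $y,r,i$ for $y_t,r_t,i_t$. By \eqref{eq:basic}, Cauchy--Schwarz and Lemma~\ref{lem:PL},
\[
|(yA)_i|=|(zA)_i|\le\kappa\|z\|\le\eta_\infty\|r\|.
\]
So Lemma~\ref{lem:step} with $B=\{i\}$ gives
\[
2\En(y)-2\En(y_{t+1})\ge r_i^2-2\eta_\infty|r_i|\,\|r\|.
\]
Let $m=(\E_t[r_i^2])^{1/2}$. Then $\E_t|r_i|\le m$, and $m\ge\sqrt\beta\,\|r\|$ by \eqref{eq:good}. Since $\sqrt\beta>2\eta_\infty$,
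\[
2\En(y)-2\,\E_t[\En(y_{t+1})]\ge m\bigl(m-2\eta_\infty\|r\|\bigr)\ge\sqrt\beta\bigl(\sqrt\beta-2\eta_\infty\bigr)\|r\|^2 .
\]
Finally, $\|r\|^2\ge2\mu\,\En(y)$ by Lemma~\ref{lem:PL}.
\end{proof}

\subsection{Recovering the known rate}

The next statement is \cite[Theorem~7]{AGL}, where our $\beta$ is called $\beta_{\rm norm}$. There, the requirement $\gamma\le\sqrt\beta$ is part of the displays that define $\gamma$.

\begin{corollary}\label{cor:AGL}
Let $P$ be nearly reversible, and let the schedule update single coordinates and satisfy \eqref{eq:good}. Let $h$ be either $\sqrt n\,\eta_\infty$ or $\eta_2$, and put $\gamma=h/(1-h)$. If $\gamma\le\sqrt\beta$ and
\[
\eta_\infty^2<\tilde\beta:=\Bigl(\frac{\sqrt\beta-\gamma}{1+\gamma}\Bigr)^2,
\]
then RLGL converges exponentially with rate at least $-\log\bigl(1-\tilde\beta\mu+\kappa^2/\mu\bigr)$.
\end{corollary}

\begin{proof}
We have $\eta_\infty\le h<1$, hence $\gamma\ge\eta_\infty$ and
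\[
\eta_\infty<\tilde\beta^{1/2}\le\sqrt\beta-\eta_\infty .
\]
The outer terms show that Theorem~\ref{thm:main} applies. Squaring the second inequality gives $\tilde\beta-\eta_\infty^2\le\beta-2\eta_\infty\sqrt\beta$. The factor in Theorem~\ref{thm:main} is therefore at most $1-\mu(\tilde\beta-\eta_\infty^2)=1-\tilde\beta\mu+\kappa^2/\mu$.
\end{proof}

The \emph{Gauss--Southwell rule} on the rescaled residual takes an index $i_t$ maximizing $|r_{t,i}|$. The \emph{random rule} draws $i_t$ uniformly, independently of the past. The following result contains \cite[Corollary~1]{AGL}.

\begin{corollary}\label{cor:rules}
If $\eta_\infty<1/(2\sqrt n)$, and in particular if $P$ is nearly reversible, then RLGL converges exponentially under both rules, with rate at least
\[
-\log\Bigl(1-\frac\mu n\bigl(1-2\sqrt n\,\eta_\infty\bigr)\Bigr).
\]
\end{corollary}

\begin{proof}
Both rules satisfy \eqref{eq:good} with $\beta=1/n$.
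\end{proof}

\begin{remark}
The intermediate result \cite[Theorem~6]{AGL} assumes instead that the updated coordinate is large in the gradient $s=y\L$, that is, $s_i^2\ge\beta_{\rm sym}\|s\|^2$. Its rate also follows from the two lemmas. Since $r=s-yA$, the bound of Lemma~\ref{lem:step} for $B=\{i\}$ equals $s_i^2-(yA)_i^2$. Since $2\En(y)=sz^\top$, the proof of Lemma~\ref{lem:PL} gives $\|s\|^2\ge2\mu\,\En(y)$. Also $(yA)_i^2\le\kappa_i^2\|z\|^2\le2\kappa_i^2\En(y)/\mu$. The update thus multiplies the energy by at most $1-\beta_{\rm sym}\mu+\kappa_i^2/\mu$.
\end{remark}

\subsection{The threshold for one-step descent}

We close with an example, not used above, which shows that the constant in Corollary~\ref{cor:rules} is the best that a one-step estimate of this energy can give for the Gauss--Southwell rule.

\begin{prop}\label{prop:sharp}
Let $c>1/2$. For every sufficiently large odd $n$, there are an irreducible chain with $\eta_\infty<c/\sqrt n$ and a positive vector at which the Gauss--Southwell update increases the energy.
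\end{prop}

\begin{proof}
Fix $\theta$ with $1<\theta<\min(2,2c)$. Write $n=2\ell+1$ and $\varepsilon=\theta/(2n)$. Split the states into a single state $o$ and two sets $U,V$ of size $\ell$. Let $A$ be the antisymmetric matrix with
\[
A_{oj}=\varepsilon,\qquad A_{jk}=\varepsilon/\ell,\qquad A_{ko}=\varepsilon\qquad(j\in U,\ k\in V),
\]
and with zero entries within $U$ and within $V$. Its rows and columns sum to zero, so $P=\frac1n\1^\top\1+A$ is positive and doubly stochastic. For this chain $N=\L-A$ with $\L=I-\frac1n\1^\top\1$. Thus $\mu=1$ and $\eta_\infty=\kappa_o=\varepsilon\sqrt{n-1}<c/\sqrt n$.

Let $y$ equal $5/2$ at $o$, $3$ on $U$, and $1$ on $V$. The values of $y\L$ at $o$, on $U$ and on $V$ are $\frac12$, $1$ and $-1$, each reduced by $\frac1{2n}$. The corresponding values of $yA$ are $-(n-1)\varepsilon$, $3\varepsilon/2$ and $\varepsilon/2$. As $n\to\infty$, we get $r_o\to(1+\theta)/2>1$, while $|r_j|\to1$ uniformly over $j\ne o$. Hence for large $n$ the rule selects $o$, and
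\[
2\En(y)-2\En(y-rI_{\{o\}})=2r_o\,(y\L)_o-\Bigl(1-\frac1n\Bigr)r_o^2\longrightarrow\frac{1-\theta^2}{4}<0 . \qedhere
\]
\end{proof}

\section{Conclusion and Further Research}

The convergence theorem for nearly reversible chains follows from the argument used for symmetric systems, once the PL inequality is stated for the rescaled residual. This removes the passage through the gradient. For the two rules of Corollary~\ref{cor:rules}, it also enlarges the admissible irreversibility by a factor of order $\sqrt n$.

Proposition~\ref{prop:sharp} concerns a single step and does not show that the algorithm fails to converge beyond the threshold. To go further for the Gauss--Southwell rule under a bound on $\eta_\infty$ alone, one would have to follow the energy over several updates or use a different Lyapunov function.

\end{document}
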